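# Surge pricing, competition and price leadership in ride hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ ride-hailing platforms whose prices may rise as their own queues of idle drivers shrink. The model is that of Walunj, Singhal, Kavitha and Nair, in which passengers divide among platforms so as to equalize the probability of taking a ride. We assume smooth concave demand, a non-binding price cap, and at least one platform whose rivals cannot serve all passengers.

As drivers become patient, exact pure Nash equilibria have only two kinds of limit. Either the market clears, or exactly one platform leaves drivers unused and holds an asymptotically constant price, while all the others surge and use all their drivers. We give explicit necessary conditions for each outcome. Under strict versions of these conditions, we prove that exact equilibria exist for all small abandonment rates.

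In the symmetric duopoly, wherever static prices cycle, every limit of equilibria is asymmetric and is priced at the top of the cycle. For linear demand, such equilibria exist when each platform's driver-to-passenger ratio lies in $(1/3,\sqrt2-1)$. There is no pure equilibrium when it lies in $(\sqrt2-1,1)$.

## I. Introduction

Ride-hailing platforms raise their prices when they run short of drivers. For a large monopolist facing known stationary demand, this adds little revenue, because a static price is asymptotically optimal [4]. It is natural to ask whether static prices also describe what happens under competition.

Walunj, Singhal, Kavitha and Nair [1] formulate a game in which each platform chooses a price for every length of its driver queue, and passengers split according to a Wardrop equilibrium. They analyse this game for static prices, in the limit of vanishing driver abandonment rate $\beta$. When passengers care about the overall probability of taking a ride, they find a range of parameters in which prices move around an *equilibrium cycle*. They leave competition with dynamic prices open.

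We treat this problem for any number of platforms with unequal driver pools. Strategies are pure, prices are nonincreasing in the platform's own queue length, and Assumptions A.1–A.3 below are in force. Our contributions are the following.

- **Classification.** As $\beta\to0$, every limit of exact Nash equilibria either clears the market or has exactly one price leader. In the second case we also determine the limiting policies (Theorem 1).
- **Existence.** Strict versions of the necessary conditions give exact equilibria for every small $\beta>0$. These equilibria also withstand deviations to non-monotone policies (Theorem 2).
- **A first-order effect of surge pricing.** In the range where the static duopoly cycles, any pure equilibrium breaks symmetry and moves the price to the top of the cycle. Such equilibria exist on a nonempty interval of parameters for every admissible demand function (Corollary 1).
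- **Sharp thresholds.** For linear demand and identical platforms, we settle existence at all but two values of the load (Corollary 2).

Section II gives the model. Section III shows that approximate equilibria cannot identify these outcomes. Section IV states the main results, and Section V compares them with static pricing. Proofs are in Appendix A, which uses the single-platform lemmas of Appendix B.

### Literature Review

The static game of [1] and the equilibrium cycle are developed further in [2], [3]. The static limit game has the payoffs of a Bertrand–Edgeworth duopoly [10]. Competition with dynamic prices has been studied computationally in other models [8], [9]. We know of no earlier analysis of equilibria in state-dependent prices for the game of [1].

For a single queue, monotonicity of optimal prices goes back to Low [5]. The cube-root scale and the drift-control limit that appear in Appendix B are known from Kim and Randhawa [6]; see [7] for two-sided queues. Those papers estimate revenue loss. We need to know how a *fixed* optimal policy responds, to second order, when a rival changes the demand it receives.

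A surge policy acts as a supply function. Klemperer and Meyer [11] showed that uncertainty can select among the many supply function equilibria. Here the uncertainty comes from each platform's own queue. Outcomes in which one firm sets the price and the others sell their capacity are known in electricity auctions [12], [13] and in games with sequential moves [14]. Brown and MacKay [15] obtain higher prices from algorithms that react to a rival's price. In our game moves are simultaneous, there is no auctioneer, and no policy observes a rival.

## II. Model and Preliminaries

### A. Passengers and drivers

There are $N\ge2$ platforms. Passengers arrive as a Poisson process of total rate $\Lambda$. A passenger who finds no idle driver is lost. Otherwise she is quoted a price $\phi\in[0,\phi_h]$, which she accepts with probability $f(\phi)$.

Drivers join the queue of platform $i$ at effective rate $e_i>0$, counting returns from rides and breaks. Each idle driver abandons at rate $\beta>0$. Put
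$$\bar e=\sum_i e_i,\qquad K_i=\bar e-e_i,\qquad \underline a=f(\phi_h).$$
Let $P=f^{-1}$ on $[\underline a,1]$, let $P=\phi_h$ on $[0,\underline a]$, and let $r(a)=aP(a)$. We assume the following throughout.

**A.1** $f$ is $C^3$, concave and strictly decreasing, with $f(0)=1$ and $\underline a>0$.

**A.2** $r'(\underline a+)>0$ and $\Lambda\underline a<\bar e$.

**A.3** $K_i<\Lambda$ for some $i$.

Assumption A.2 says that the cap exceeds both the unconstrained monopoly price and the market-clearing price. Assumption A.3 extends the condition $e<\Lambda$ of [1]. By A.1, $r$ is concave on $[0,1]$, strongly concave on $[\underline a,1]$, and $C^3$ on $(\underline a,1)$.

### B. Pricing policies

We drop the platform index when discussing one platform. A *policy* quotes $\phi(n)$ when $n\ge1$ drivers are idle. We describe it by $a_n=f(\phi(n))\in[\underline a,1]$, with $a_0=0$. It is a *surge policy* if $a_n$ is nondecreasing. Static prices are a special case.

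At passenger rate $\lambda$, the product form of [1, Lemma 1] gives the stationary law of the number of idle drivers:
$$\pi_n\propto\prod_{k=1}^n\frac{e}{\lambda a_k+\beta k}.\tag{1}$$
The probability that a passenger takes a ride, the throughput, and the revenue rate [1, Lemma 3] are
$$Q(\lambda)=\mathbb E\,a_n,\qquad T=\lambda Q(\lambda),\qquad M=\lambda\,\mathbb E\,r(a_n).\tag{2}$$
Thus $1-Q$ is the blocking metric $\mathcal B$ of [1].

### C. Passenger split

A *Wardrop split* consists of rates $\lambda_i\ge0$ summing to $\Lambda$ and a *level* $q$ such that
$$Q_i(\lambda_i)\le q,\quad\text{with equality if }\lambda_i>0.\tag{3}$$

**Lemma 1.** *Under a surge policy, $Q'<0$, and $T=e-\beta\mathbb En$ is increasing in $\lambda$. Every profile of surge policies has a unique Wardrop split.*

*Define the slack $x(q)$ as $e-T$ at the rate where $Q=q$, and put $x(q)=e$ if $q\ge Q(0)$. Then $x$ is continuous and nondecreasing. If $\beta\to0$ and $a_{\lfloor y/\beta\rfloor}\to A(y)$ for all $y\in(0,e)$, then for $q\in(0,1)$,*
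$$\sup\{y:A(y)<q\}\le\liminf x(q)\le\limsup x(q)\le\inf\{y:A(y)>q\},$$
*where $\sup\emptyset=0$ and $\inf\emptyset=e$.*

### D. Platform utilities

Platforms choose surge policies simultaneously, and platform $i$ receives $M_i$ at the resulting split. *Equilibrium* means an exact pure Nash equilibrium of this game. The policies of the rivals determine the residual demand
$$R_i(q)=\Lambda q-K_i+\sum_{j\ne i}x_j(q).\tag{4}$$

**Lemma 2.** *Fix surge policies for the rivals of $i$. For any policy of $i$ and any resulting split, $T_i=R_i(q)<e_i$ and $M_i\le P(q)T_i$. Conversely, for each $u\in(0,1]$, some static price earns at least*
$$P(u)\min\{e_i,R_i(u)\}-o(1)$$
*as $\beta\to0$, uniformly in $u$ and in the rivals' policies.*

We say that profiles *converge to the outcome* $(\bar q,\bar T)$ if $q\to\bar q$, $T_i\to\bar T_i$, and each platform's stationary quoted price tends in probability to $P(\bar q)$. Then $M_i\to P(\bar q)\bar T_i$.

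## III. Monopoly and Approximate Equilibria

Lemma 2 also holds without rivals, where $R(q)=\Lambda q$. So a monopolist gains only $o(1)$ from dynamic prices. Even under competition, some static price is within $o(1)$ of a best response. A surge policy therefore matters through the residual demand that it leaves to others. If small optimization errors are allowed, this residual demand can be chosen quite freely.

**Proposition 1.** *Let $\bar q\in(\underline a,1)$ and $0<\bar T_i<e_i$, with $\sum_i\bar T_i=\Lambda\bar q$. Suppose that for every $i$,*
$$\Lambda P(\bar q)+\bar T_iP'(\bar q)\le0,\qquad P(\bar q)\bar T_i\ge\max_{u\le\bar q}P(u)(\Lambda u-K_i).$$
*Then $(\bar q,\bar T)$ is a limit of $o(1)$-Nash equilibria as $\beta\to0$.*

This is the usual multiplicity of supply function equilibria [11]. In the symmetric linear duopoly with $e/\Lambda>1/3$, it gives a continuum of outcomes that includes the Cournot outcome. Exact equilibria are much more restricted, because a price must be optimal in every state, including states that are rarely visited.

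## IV. Competition with Surge Pricing

Define
$$m_i(q)=P(q)(\Lambda q-K_i),\qquad q_c=\bar e/\Lambda.$$
The function $m_i$ is the revenue of platform $i$ when its rivals use all their drivers. Suppose $K_i<\Lambda$. By A.1 and A.2, $m_i$ has a unique maximizer $q_i\in(\underline a,1)$, with $m_i''(q_i)<0$. Its slope is positive before $q_i$ and negative after it. If $K_i\ge\Lambda$, put $q_i=1$.

Two kinds of outcome will arise.

- The *clearing outcome* has $\bar q=q_c$ and $\bar T_i=e_i$ for all $i$.
- For a platform $\ell$ with $q_\ell<\min\{1,q_c\}$, the *outcome led by $\ell$* has $\bar q=q_\ell$, $\bar T_\ell=\Lambda q_\ell-K_\ell<e_\ell$, and $\bar T_j=e_j$ for $j\ne\ell$. We call the platforms $j\ne \ell$ followers.

For such an $\ell$, let $\chi_\ell(u)=0$ for $u\le q_\ell$. For $u\in(q_\ell,1)$, let
$$\chi_\ell(u)=\min\left\{1,\ \frac{r(u)-r(q_\ell)-(u-q_\ell)r'(u)}{q_\ell\,[\,r'(u)-q_\ell P'(q_\ell)\,]^+}\right\},\tag{5}$$
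where division by zero gives $+\infty$. Put
$$\Psi_\ell(u)=P(u)\min\{e_\ell,\ \Lambda u-K_\ell+K_\ell\chi_\ell(u)\}.\tag{6}$$
We will see that $\chi_\ell(u)$ is the fraction of its rides that a follower loses when the leader cuts its price to $P(u)$. So $\Psi_\ell(u)$ is the leader's revenue after that cut.

**Definition 1.** A platform $\ell$ with $q_\ell<\min\{1,q_c\}$ is a *leader* if

**(L1)** $\Psi_\ell(u)\le m_\ell(q_\ell)$ for all $u\in(q_\ell,1)$, and

**(L2)** $\max_{u\le q_\ell}m_j(u)\le e_jP(q_\ell)$ for all $j\ne\ell$.

It is a *strict leader* if these inequalities are strict and

**(L3)** $m_\ell''(q_\ell)+K_\ell|r''(q_\ell)|/q_\ell<0$.

We have $\Psi_\ell'(q_\ell)=0$, and the left side of (L3) is $\Psi_\ell''(q_\ell+)$. So (L1) already implies the weak form of (L3). Also, (L2) holds strictly whenever $e_j\le e_\ell$, because then $m_j(u)/e_j\le m_\ell(u)/e_\ell<P(q_\ell)$ for $u\le q_\ell$.

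**Theorem 1.** *Every sequence of equilibria with $\beta\to0$ has a subsequence for which one of the following holds.*

*(i) It converges to the clearing outcome, and $q_c\le\min_iq_i$.*

*(ii) It converges to the outcome led by a leader $\ell$. Moreover, for $y\in(0,1)$ and $j\ne\ell$,*
$$\phi_\ell(\lfloor ye_\ell/\beta\rfloor)\to P(q_\ell),\qquad \phi_j(\lfloor ye_j/\beta\rfloor)\to P\big(\sup\{u<1:\chi_\ell(u)<y\}\big)<P(q_\ell).$$

*In particular, if $q_c>\min_iq_i$ and there is no leader, there is no equilibrium for any sufficiently small $\beta$.*

**Theorem 2.** *(i) If $q_c<\min_iq_i$, then for every sufficiently small $\beta>0$ there is an equilibrium, and these equilibria converge to the clearing outcome.*

*(ii) If $\ell$ is a strict leader, then for every sufficiently small $\beta>0$ there is an equilibrium, and these can be chosen to converge to the outcome led by $\ell$.*

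*In the equilibria constructed, no platform gains by deviating to any policy, monotone or not, under any resulting Wardrop split.*

The mechanism is as follows. If a rival undercuts a follower, idle drivers accumulate at the follower, and its own policy lowers its price. The optimal reduction is of the order of the square root of the slack. A price cut of size $d$ therefore takes only $O(d^2)$ rides from the follower. This removes the first-order gain from undercutting that drives the static cycle.

A platform that already has many unused drivers places almost no value on one more. Its optimal price is then flat, and it remains exposed to undercutting. For this reason at most one platform can have unused drivers in the limit.

## V. Comparison with Static Pricing

In this section $e_i=e$ for all $i$, and $\rho=e/\Lambda$. For $N=2$, let $2\rho_0$ be the unique root of $2P(q)+qP'(q)$ in $(\underline a,1)$. The static limit game has the equilibrium cycle $[\phi_L^*,\phi_U^*]$ for $\rho_0<\rho<1$, where
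$$\phi_U^*=P(q_1),\qquad \phi_L^*=m_1(q_1)/e<\phi_U^*;$$
see [1, Theorem 5]. In its mixed equilibrium, each platform earns $e\phi_L^*$ [10].

**Corollary 1.** *Let $N=2$ and $\rho_0<\rho<1$. For small $\beta$ there is no symmetric equilibrium. Along any sequence of equilibria with $\beta\to0$, both quoted prices tend in probability to $\phi_U^*$. The smaller revenue tends to $e\phi_L^*$ and the larger to $e\phi_U^*$.*

*There is $\rho_1>\rho_0$, depending on $f$, such that for each $\rho\in(\rho_0,\rho_1)$ equilibria exist for all small $\beta$.*

**Corollary 2.** *Let $f(\phi)=1-\phi$ and $N\ge2$, with A.1–A.3 in force. Put*
$$\rho_N=\frac{2}{N+\sqrt{N^2+4N-4}}.$$
*For fixed $\rho$ and all sufficiently small $\beta$, the following holds.*

| Load | Pure equilibria | Limiting price |
|---|---|---|
| $\rho<\frac1{N+1}$ | exist; all approach the clearing outcome | $1-N\rho$ |
| $\frac1{N+1}<\rho<\rho_N$ | exist with any chosen leader; all approach outcomes with a leader | $\frac{1-(N-1)\rho}{2}$ |
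| $\rho_N<\rho<\frac1{N-1}$ | do not exist | – |

For two platforms the middle range is $1/3<\rho<\sqrt2-1$. There the follower earns $2\rho/(1-\rho)$ times its static equilibrium revenue in the limit. This factor increases from $1$ to $\sqrt2$ across the range.

## VI. Conclusion

Surge pricing has no first-order value for a monopolist in this model, but it changes prices and revenues at first order under competition. Exact optimization selects market clearing or price leadership, although approximate equilibria allow a continuum of other outcomes.

We have not settled existence at the boundaries of our conditions, or uniqueness of equilibrium policies at fixed $\beta$. Mixed equilibria also remain open. They are of most interest in the range where Theorem 1 rules out pure ones.

## Appendix A

Here $c$ and $C$ denote positive constants that do not depend on $\beta$. Tildes mark quantities after a deviation. Efficient policies, the quantities $H$, $J$ and $v^F$, and Lemmas 3–6 are in Appendix B, which uses only Lemma 1 and its proof from this appendix.

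**Proof of Lemma 1.** For any policy, $\pi$ is stochastically dominated by the Poisson law of mean $e/\beta$. Detailed balance gives, for any sequence $y_n$ of polynomial growth,
$$\mathbb E[\,ey_{n+1}-(\lambda a_n+\beta n)y_n\,]=0.\tag{7}$$
Taking $y_n=1$ and $y_n=n$ gives
$$T=e-\beta\mathbb En,\qquad \lambda\operatorname{Cov}(n,a_n)+\beta\operatorname{Var}n=e.\tag{8}$$
Let $\nu_n=\sum_{k=1}^na_k/(\lambda a_k+\beta k)$, which is strictly increasing. For a surge policy,
$$Q'=-\operatorname{Cov}(a_n,\nu_n)<0,\qquad T'=\beta\operatorname{Cov}(n,\nu_n)>0.$$
Also $Q\le e/\lambda$. Extend $Q_i^{-1}$ by zero above $Q_i(0)$. Then $\sum_iQ_i^{-1}(q)=\Lambda$ has exactly one solution, and $x$ is continuous and nondecreasing.

By (8), $\operatorname{Var}(\beta n)\le\beta e$. At the rate $Q^{-1}(q)$ we thus have $\beta n-x(q)\to0$ in probability. We also have $\mathbb Ea_n\le q$, with equality unless $x(q)=e$. A limit of $x(q)$ above some $y$ with $A(y)>q$ contradicts the inequality. A limit below some $y$ with $A(y)<q$ contradicts the equality. ∎

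We record two further facts. Under a surge policy $\pi$ is log-concave. So $\sum_{k\le n}\pi_k/\pi_n$ is nondecreasing and $\sum_{k\ge n}\pi_k/\pi_n$ is nonincreasing. The latter gives $\mathbb En\le1/\pi_0$. If $\hat n$ is a mode, Markov's inequality gives $1/\pi_{\hat n}\le4\mathbb En+2$. Hence
$$\sum_{k\le n}\frac{\pi_k}{\pi_n}\le4\mathbb En+2\quad(n\le\hat n),\qquad \sum_{k\ge n}\frac{\pi_k}{\pi_n}\le4\mathbb En+2\quad(n\ge\hat n).\tag{9}$$

**Proof of Lemma 2.** By (3), $\sum_jT_j=\Lambda q$, so $T_i=R_i(q)$. Jensen's inequality gives $M_i\le\lambda_ir(q)=P(q)T_i$.

The converse is trivial if $u>1-\sqrt\beta$. Otherwise use the constant policy $b=\max\{\underline a,u+\sqrt\beta\}$. If the resulting level is at least $u$, then $T_i\ge R_i(u)$. If not, then $b(1-\pi_0)<u$, so $\pi_0>\sqrt\beta$ and $T_i\ge e_i-\beta/\pi_0\ge e_i-\sqrt\beta$. Uniform continuity of $P$ completes the proof. ∎

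**Proof of Proposition 1.** Let platform $i$ use $a_n=\bar q$ for $0<\beta n\le e_i-\bar T_i$, and $a_n=1$ for larger $n$. By Lemma 1, $x_i(u)\to0$ for $u<\bar q$, and $x_i(u)\to e_i-\bar T_i$ for $u\in(\bar q,1)$.

So the level tends to $\bar q$ and $\liminf T_i\ge\bar T_i$. Summing over $i$ gives $T_i\to\bar T_i$. Then $\pi_0\to0$ by (8), and $\mathbb Ea_n\to\bar q$ forces $a_n\to\bar q$ in probability.

Consider deviations whose levels tend to $u$. If $u<\bar q$, they earn at most $m_i(u)+o(1)$. If $u\ge\bar q$, they earn at most $P(u)(\bar T_i+\Lambda(u-\bar q))+o(1)$. The last function is concave on $[\bar q,1]$, with nonpositive slope at $\bar q$. Both bounds are therefore at most $P(\bar q)\bar T_i+o(1)$. ∎

**Proof of Theorem 1.** Pass to a subsequence with $q\to\bar q$ and $T_i\to\bar T_i$. Lemma 2 gives $M_i\to P(\bar q)\bar T_i$ and, for every $u$,
$$P(\bar q)\bar T_i\ge P(u)\min\{e_i,\liminf R_i(u)\}.\tag{10}$$
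We use the bounds $R_i(u)\ge\Lambda u-K_i$ and, for $u\ge q$, $R_i(u)\ge T_i+\Lambda(u-q)$.

*Step 1: All policies are efficient.* By A.3 and (10), some limiting revenue is positive, so $\bar q<1$. Taking $u\in(\bar q,1)$ in (10) then gives $\bar T_i>0$ for all $i$.

Suppose $\bar q\le\underline a$. By A.2, some $\bar T_i<e_i$. The function
$$P(u)(\bar T_i+\Lambda(u-\bar q))=\Lambda r(u)-P(u)\sum_{j\ne i}\bar T_j$$
strictly increases just to the right of $\bar q$, again by A.2. This contradicts (10). Thus $\bar q\in(\underline a,1)$.

At each platform, $\mathbb Ea_n\to\bar q$ and $\mathbb Er(a_n)\to r(\bar q)$. Since $r$ is concave, and strictly so near $\bar q$, we get $a_n\to\bar q$ in probability. So Lemma 3(b) applies for small $\beta$. Replacing a policy by one with the same throughput at $\lambda_i$ preserves the split. Each equilibrium policy is therefore efficient, with some parameters $(\lambda_i,\mu_i)$.

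If $\bar T_i=e_i$ for all $i$, then $\bar q=q_c$, and (10) gives $m_i(u)\le m_i(q_c)$ for $u\le q_c$. This is case (i). From now on suppose that $\bar T_\ell<e_\ell$ for some $\ell$.

*Step 2: Only $\ell$ has slack.* Fix $b$ near $\bar q$. At rate $\lambda_\ell$ the constant policy $b$ has $\pi_0\to0$, by (1) and $\lim\lambda_\ell b<e_\ell$. The efficient policy maximizes $M+\mu_\ell T$, so Jensen's inequality gives
$$(r(b)+\mu_\ell b)(1-o(1))\le r(q)+\mu_\ell q.$$
Taking $b>\bar q$ shows that $\mu_\ell$ is bounded. Varying $b$ then gives $\mu_\ell\to-r'(\bar q)$.

Lemma 4 now gives the flat limiting policy, and $x_\ell(u)\to e_\ell$ for $u>\bar q$. For $j\ne\ell$ it follows that $\liminf R_j(u)\ge\bar T_j+\bar T_\ell$. Letting $u\downarrow\bar q$ in (10) yields $\bar T_j=e_j$.

Hence $\bar T_\ell=\Lambda\bar q-K_\ell\in(0,e_\ell)$. By (10), $\bar q$ is a local maximizer of $m_\ell$. Thus $\bar q=q_\ell<\min\{1,q_c\}$. Condition (L2) also follows from (10).

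*Step 3: The followers' multipliers.* Fix $j\ne\ell$ and a small $\beta$. If $j$ takes rate $\lambda_j+\delta$, the rates of its rivals all move in the same direction, each by at most $|\delta|$. By Lemma 4(b), the level moves by at most $\eta_\beta|\delta|$ for small $\delta$, where $\eta_\beta\to0$.

Choose a state $n$ in which $j$ has $a_n\in(\underline a,1)$. By (1) and (8), $\partial T/\partial a_n>0$. So $j$ can attain the new rate and level by changing $a_n$ by $O(\delta)$, with $\beta$ fixed. This change has $J=O(\delta^2)$. By Lemma 3(b), a surge policy attains the same rate and level with at least as much revenue.

Apply (13) and let $\delta\to0$ from both sides. Since the deviations are not profitable,
$$|H_j-\mu_jq|\le\Lambda\eta_\beta|\mu_j|.$$
Next, $0\le h(z_n)\le C+|\mu_j|$, and $z_n\to r'(\bar q)$ in probability. Hence $H_j=-\bar q^2P'(\bar q)+o(1+|\mu_j|)$. It follows that
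$$\mu_j\to-\bar qP'(\bar q),\qquad \mu_j+r'(e_j/\lambda_j)\to P(\bar q).$$
Lemma 5(b) gives the stated limiting policy, and $x_j(u)\to e_j\chi_\ell(u)$. Now (10) for platform $\ell$ is (L1). ∎

**Proof of Theorem 2.** Let $\bar q=q_c$ in case (i) and $\bar q=q_\ell$ in case (ii). In case (i), we call every platform a follower.

*Step 1: Construction.* Give platform $i$ the efficient policy with parameters $(\lambda_i,\mu_i)$. When $i$ changes its own rate, the level at which its rivals share the remaining passengers has derivative
$$\vartheta_i=\Big(\sum_{k\ne i}|Q_k'(\lambda_k)|^{-1}\Big)^{-1}.$$
Here each derivative is taken with the policy held fixed. We solve
$$\sum_i\lambda_i=\Lambda,\qquad Q_i(\lambda_i)=q,\qquad H_i=\mu_i(q+\lambda_i\vartheta_i)\tag{11}$$
for $(\lambda,\mu,q)$. All terms are continuous by Lemma 3. By Lemmas 4 and 5, as $\beta\to0$ they have the following limits, locally uniformly on the parameter ranges of those lemmas:
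$$\begin{aligned}(Q_j,Q_j',H_j)&\to\big(e_j/\lambda_j,\ -e_j/\lambda_j^2,\ h(r'(e_j/\lambda_j))\big)&&\text{for a follower},\\(Q_\ell,Q_\ell',H_\ell)&\to\big(\alpha(-\mu_\ell),\ 0,\ h(-\mu_\ell)\big)&&\text{for the leader}.\end{aligned}$$

In case (i), the limiting system gives successively
$$\lambda_j=e_j/q,\qquad \mu_j=-qP'(q)K_j/\bar e,\qquad q=q_c.$$
At this point $\mu_j+r'(q_c)=m_j'(q_c)/\Lambda>0$, as Lemma 5 requires.

In case (ii), $\vartheta_j\to0$ for every follower, and the limiting system gives
$$\lambda_j=e_j/q,\quad \mu_j=-qP'(q),\quad \mu_\ell=-r'(q),\quad \lambda_\ell=\Lambda-K_\ell/q,\quad \vartheta_\ell=q^2/K_\ell.$$
The remaining equation is $q^2m_\ell'(q)/K_\ell=0$, which has the simple root $q_\ell$. There $\mu_j+r'(q_\ell)=P(q_\ell)>0$ and $0<\lambda_\ell q_\ell<e_\ell$, as the two lemmas require.

Each elimination above uses a nonzero partial derivative, so the limiting solution has a nonsingular Jacobian. By stability of the Brouwer degree, (11) has solutions for all small $\beta$ that converge to it. The corresponding profiles converge to the required outcome.

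Suppose that along some sequence $\beta\to0$ one platform has a profitable deviation. Put
$$d=\tilde q-q,\qquad\delta=\tilde\lambda-\lambda,\qquad\tau=\tilde T-T,$$
and pass to a subsequence with $\tilde q\to u$.

*Step 2: The deviator is not a follower $j$.* If $u>\bar q$, its limiting revenue is at most $e_jP(u)<e_jP(\bar q)$. If $u<\bar q$, the slack of every rival tends to zero. Its limiting revenue is then at most $m_j(u)<e_jP(\bar q)$, by $q_c<q_j$ or by strict (L2).

So $d\to0$. Profitability then forces $\tilde T\to e_j$. Hence $\delta\to0$ and $\beta\tilde{\mathbb E}n\to0$.

We claim that $|d|\le\beta^{1/3}$ eventually. In case (ii), this follows from Lemma 4(b), because the leader's rate moves by at most $|\delta|$. In case (i), Lemma 5(a) gives $M_j=e_jP(q)-O(\beta^{2/3})$. For $d>0$ we have $\tilde M\le e_jP(q+d)$. For $d<0$ we have
$$\tilde M\le P(q+d)(T_j+\Lambda d)\le e_jP(q)-c|d|,$$
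since $m_j'(q_c)>0$. Thus $d=O(\beta^{2/3})$.

On this range of levels, Lemma 5(d) shows that each rival follower's rate $(e_k-x_k(q))/q$ has derivative $-e_k/\bar q^2+o(1)$ and bounded second derivative. In case (ii), Lemma 4(b) also bounds the first two derivatives of the level in the leader's rate. So in both cases the level has bounded second derivative as a function of $j$'s rate. (In case (ii), parametrize by the leader's rate; $j$'s rate then has slope at most $-1$.) Therefore
$$\tau=(q+\lambda_j\vartheta_j)\delta+O(\delta^2).$$
By (11), $\delta H-\mu\tau=O(\delta^2)$. Also $|\delta|\le C|\tau|$.

Apply (15) to $F_n=\beta n$, whose mean changes by $-\tau$. Lemma 5(c) gives $|\tau|=o(1)(|\delta|+\sqrt J)$, so $|\delta|=o(1)\sqrt J$. Since $v^h$ is bounded, (16) gives
$$\tilde M-M\le-(\tilde\lambda-o(1))J\le0,$$
a contradiction.

*Step 3: The deviator is not the leader.* If $u\in\{0,1\}$, its revenue tends to zero. Otherwise Lemmas 2 and 5(b) bound its limiting revenue by $\Psi_\ell(u)$; the convergence of $x_j$ is locally uniform, because $x_j$ is monotone and its limit is continuous. By strict (L1) and the definition of $q_\ell$, we must have $u=q_\ell$.

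Thus $d\to0$. If $d=0$, then $\delta=\tau=0$, and (13) shows there is no gain. So assume $d\ne0$. Below, derivatives of $P$, $r$ and $m_\ell$ are evaluated at $q_\ell$, and $K=K_\ell$. Lemma 5(d) gives
$$\tau=(\Lambda+o(1))d,\qquad \tau-R_\ell'(q)d\le\Big(\frac{K|r''|}{2q_\ell P(q_\ell)}+o(1)\Big)d^2.$$
Since $\tau=q\delta+\lambda d+\delta d$, we have $\delta=(K/q_\ell^2+o(1))d$.

Next, $R_\ell'(q)=\lambda+q/\vartheta_\ell$. So the last equation of (11) reads $(H/q-\mu)R_\ell'(q)=\lambda H/q$. Hence
$$\delta H-\mu\tau=\Big(\frac Hq-\mu\Big)\big(\tau-R_\ell'(q)d\big)-\frac Hq\,\delta d\le\Big(\frac{K|r''|}{2q_\ell}+\frac{KP'}{q_\ell}+o(1)\Big)d^2,$$
where we used $H/q\to-q_\ell P'$ and $H/q-\mu\to P(q_\ell)>0$.

It remains to bound $J$ from below. Profitability and Jensen's inequality give $\tilde{\mathbb E}r(\tilde a_n)\to r(q_\ell)$, so $\tilde a_n\to q_\ell$ in $\tilde\pi$-probability. In particular $\tilde\pi_0\to0$. By (1), $\tilde\pi_n\le C^n\tilde\pi_0\to0$ for each fixed $n$.

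Lemma 4 now shows that $a_n\to q_\ell$ in $\tilde\pi$-probability, and that $\|v^a\|$ and $\|v^h\|$ tend to zero. By (15),
$$d=\tilde{\mathbb E}(\tilde a_n-a_n)+o(1)(|\delta|+\sqrt J).$$
On an event of $\tilde\pi$-probability $1-o(1)$, both $a_n$ and $\tilde a_n$ equal $q_\ell+o(1)$. There the integrand of $J$ is $(|r''|/2+o(1))(\tilde a_n-a_n)^2$. By Cauchy–Schwarz, the complementary event contributes $o(1)\sqrt J$ to the mean above. Therefore $J\ge(|r''|/2-o(1))d^2$.

The error term in (16) is thus $o(J)$. Since $\tilde\lambda\to\Lambda-K/q_\ell$, we obtain
$$\frac{\tilde M-M}{d^2}\le\frac{K|r''|}{2q_\ell}+\frac{KP'}{q_\ell}+\Big(\Lambda-\frac K{q_\ell}\Big)\frac{r''}2+o(1)=\frac12\Big(m_\ell''+\frac{K|r''|}{q_\ell}\Big)+o(1).$$
The equality uses $r''=2P'+q_\ell P''$ and $m_\ell''=\Lambda r''-KP''$. The right side is eventually negative by (L3), a contradiction. ∎

**Proof of Corollary 1.** The condition $\rho>\rho_0$ is equivalent to $q_1<q_c$. Theorem 1 then gives all claims except existence, because equal policies have equal throughputs.

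Condition (L2) holds strictly. At $\rho=\rho_0$, the left side of (L3) equals $\Lambda P'(q_1)<0$. By continuity, there is $\eta>0$ such that (L3) holds, and (L1) holds strictly on $(q_1,q_1+\eta]$, for all $\rho$ slightly above $\rho_0$.

For larger $u$ we have $\Psi_1(u)\le eP(q_1+\eta)$. This is below $m_1(q_1)$ for $\rho$ near $\rho_0$, since $m_1(q_1)=eP(q_1)$ at $\rho_0$. Now apply Theorem 2(ii). ∎

**Proof of Corollary 2.** Normalize $\Lambda=1$, and put $K=(N-1)\rho$, $q_\ell=(1+K)/2$ and $p=(1-K)/2$. Then $q_c<q_\ell$ exactly when $\rho<1/(N+1)$. This gives the first row.

For $\rho>1/(N+1)$, (L2) holds strictly, and (L3) holds because $K<q_\ell$. At price $\phi=p-d\in(0,p)$,
$$\Psi_\ell(q_\ell+d)=\min\Big\{\rho\phi,\ \phi\Big(p+d+\frac{Kd^2}{q_\ell(p-2d)^+}\Big)\Big\}.$$
The cap at $1$ in (5) has no effect here, because $\rho<q_\ell$.

Compare both terms with $m_\ell(q_\ell)=p^2$. The first minus $p^2$ has the sign of $\phi-p^2/\rho$. The second minus $p^2$ has the sign of $pq_\ell-\phi$, because $2q_\ell-K=1$. So (L1) holds strictly if $\rho q_\ell<p$, and fails if $\rho q_\ell>p$.

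Finally, $\rho q_\ell<p$ means $(N-1)\rho^2+N\rho<1$, that is, $\rho<\rho_N$. Apply Theorems 1 and 2. ∎

## Appendix B

This appendix concerns one platform. Let
$$h(z)=\max_{\underline a\le a\le1}\{r(a)-za\},$$
and let $\alpha(z)$ be the maximizer. Then $\alpha$ is Lipschitz and nonincreasing, $h'=-\alpha$, and $h(\phi_h)=0$. For $q\in(\underline a,1)$, we have $\alpha(r'(q))=q$ and $h(r'(q))=-q^2P'(q)$.

**Lemma 3 (Efficient policies).** *For $\lambda>0$ and $\mu>-\phi_h$, there is a unique number $g$ and bounded sequence $\Delta$ with $\Delta_0=\mu+\phi_h$ and*
$$g=e\Delta_{n+1}-\beta n\Delta_n+\lambda h(z_n),\qquad z_n=\Delta_n-\mu,\quad n\ge0.\tag{12}$$
*The sequence is nonnegative and nonincreasing, and each term is continuous in $(\lambda,\mu)$. Call the surge policy $a_n=\alpha(z_n)$, $n\ge1$, efficient. It uniquely maximizes $M+\mu T$ at rate $\lambda$, with value $g$. Moreover:*

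*(a) For any policy $\tilde a$ at any rate $\tilde\lambda=\lambda+\delta$, with $\tau=\tilde T-T$,*
$$\tilde M-M=\delta\,\tilde{\mathbb E}h(z_n)-\mu\tau-\tilde\lambda J,\tag{13}$$
*where $J=\tilde{\mathbb E}[h(z_n)-r(\tilde a_n)+z_n\tilde a_n]\ge c\,\tilde{\mathbb E}(\tilde a_n-a_n)^2$.*

*(b) At rate $\lambda$, every policy other than the constants $\underline a$ and $1$ has the same throughput as some efficient policy. That policy earns strictly more unless the two coincide.*

**Proof.** For a given $g$, (12) reads $\Delta_1=g/e$ and $\Delta_{n+1}=S_n(\Delta_n)$, where
$$S_n(y)=[g+\beta ny-\lambda h(y-\mu)]/e.$$
This map is strictly increasing in $y$, and nondecreasing in $n$ for $y\ge0$. The set of $g$ for which all $\Delta_n\ge0$ is closed and bounded below, and it contains $\lambda h(-\mu)>0$. Take its least element.

Suppose $n\ge1$ is the first index with $\Delta_{n+1}>\Delta_n$. All terms from $\Delta_1$ on are at least $S_k(0)$, which does not depend on $k$. So $\Delta_n=0$ is impossible, and $\Delta_1,\dots,\Delta_n>0$. These strict inequalities and $\Delta_{n+1}>\Delta_n$ survive a small decrease of $g$. After index $n$ the sequence then increases forever. This contradicts minimality.

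Also $\Delta_1\le\Delta_0$, since otherwise $h(z_1)<0$ and $\Delta_2>\Delta_1$.

Take the $\tilde\pi$-expectation of (12) and use (7). This gives
$$g=\tilde\lambda\tilde{\mathbb E}[\tilde a_n\Delta_n]+\lambda\tilde{\mathbb E}h(z_n),$$
or equivalently $\tilde M+\mu\tilde T=g+\delta\tilde{\mathbb E}h(z_n)-\tilde\lambda J$. The bound on $J$ follows from strong concavity; its term at $n=0$ is zero. This proves (a) and unique optimality.

The same argument applies to any bounded solution, so $g$ and $\Delta$ are unique. They are continuous because limits of these solutions are bounded solutions.

For (b), throughput is strictly increasing in each $a_n$, by (1) and (8). The throughput of the efficient policy is continuous in $\mu$. For $\mu$ near $-\phi_h$, this policy is the constant $\underline a$, since $z_n\in[-\mu,\phi_h]$. As $\mu\to\infty$, optimality forces its throughput to the maximum possible value. Apply the intermediate value theorem and (13). ∎

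For an efficient policy, write $H=\mathbb Eh(z_n)$. For a sequence $F$ of at most linear growth, put $v_0^F=0$ and
$$v^F_{n+1}=\frac1{e\pi_n}\sum_{k\le n}\pi_k(\mathbb EF-F_k)=\frac1{e\pi_n}\sum_{k>n}\pi_k(F_k-\mathbb EF).\tag{14}$$
Then $ev^F_{n+1}-(\lambda a_n+\beta n)v_n^F=\mathbb EF-F_n$. Applying (7) under $\tilde\pi$ gives
$$\tilde{\mathbb E}F-\mathbb EF=-\tilde{\mathbb E}[(\tilde\lambda\tilde a_n-\lambda a_n)v_n^F].$$
Let $\|\cdot\|$ be the $L^2(\tilde\pi)$ norm. For rates at most $\Lambda$, we get
$$|\tilde{\mathbb E}F-\mathbb EF|\le C(|\delta|+\sqrt J)\,\|v^F\|.\tag{15}$$
Write $v^a$ and $v^h$ for the cases $F_n=a_n$ and $F_n=h(z_n)$. Then (13) yields
$$\tilde M-M\le\delta H-\mu\tau+C|\delta|(|\delta|+\sqrt J)\|v^h\|-\tilde\lambda J.\tag{16}$$

**Lemma 4 (A platform with unused drivers).** *Let $\beta\to0$, $\lambda\to\bar\lambda>0$ and $\mu\to-r'(\bar q)$, where $\bar q\in(\underline a,1)$ and $\bar\lambda\bar q<e$. There is $\theta<1$ such that the efficient policies satisfy the following, with $o(1)$ uniform in $n$.*

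*(a) $|a_n-\bar q|\le C\theta^n+o(1)$, $Q(\lambda)\to\bar q$ and $H\to h(r'(\bar q))$. Also $x(u)\to0$ for $u<\bar q$, and $x(u)\to e$ for $u>\bar q$.*

*(b) On a fixed neighbourhood of $\bar\lambda$, $Q'$ and $Q''$ are $O(\exp(-c/\beta))$.*

*(c) $|v_n^a|+|v_n^h|\le Cn\theta^n+o(1)$.*

**Proof.** Put $\hat a=\alpha(-\mu)$, so that $a_n\le\hat a\to\bar q$. Choose $\theta<1$ and $n_1=\lfloor c/\beta\rfloor$ such that $\tilde\lambda\hat a+\beta n_1\le\theta e$ for all $\tilde\lambda$ near $\bar\lambda$.

We have $g\le\lambda h(-\mu)$ and $h(-\mu)-h(z_n)\le\hat a\Delta_n$. So (12) gives $\Delta_{n+1}\le\theta\Delta_n$ for $n\le n_1$. Thus $\Delta_n\le C\theta^{\min(n,n_1)}$.

At all these rates, (1) gives $\pi_k\le\theta^{n-k}\pi_n$ for $k\le n\le n_1$. Hence $\mathbb E\Delta_n\le C(n_1+1)\theta^{n_1}$. Both $|a_n-\hat a|$ and $|h(z_n)-h(-\mu)|$ are at most $C\Delta_n$. Together with Lemma 1, this proves (a).

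For (b), use $Q'=-\operatorname{Cov}(a_n-\hat a,\nu_n)$ and differentiate once more. Both $\nu_n$ and its derivative in the rate are $O(n)$, and the moments of $n$ are polynomially bounded in $1/\beta$. Cauchy–Schwarz gives the claim.

For (c), note that $n_1\le\hat n\le e/\beta$. For $k\le n\le\hat n$ we have $\pi_k\Delta_k/\pi_n\le C\theta^{\min(n,n_1)}$, which bounds the first sum in (14). For $n\ge\hat n$, the second sum is exponentially small by (9). ∎

**Lemma 5 (A platform that uses all its drivers).** *Let $\beta\to0$, $b=e/\lambda\to\bar q\in(\underline a,1)$ and $D=\mu+r'(b)\to\bar D\in(0,\infty)$. For the efficient policies, with $q=Q(\lambda)$, the following hold.*

*(a) $e-T$, $\mathbb E(a_n-b)^2$ and $M-eP(q)$ are $O(\beta^{2/3})$. Also $H\to h(r'(\bar q))$ and $Q'(\lambda)\to-\bar q^2/e$.*

*(b) For $u\in(0,1)$, $x(u)\to\bar x(u)$. Here $\bar x(u)=0$ for $u\le\bar q$, and otherwise*
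$$\bar x(u)=e\min\left\{1,\frac{r(u)-r(\bar q)-(u-\bar q)r'(u)}{\bar q\,[\bar D+r'(u)-r'(\bar q)]^+}\right\}.$$
*For $y\in(0,e)$, $a_{\lfloor y/\beta\rfloor}\to\sup\{u<1:\bar x(u)<y\}$.*

*(c) $v^h$ is uniformly bounded. For $F_n=\beta n$, $\|v^F\|\to0$ whenever $\beta\tilde{\mathbb E}n\to0$.*

*(d) On $|u-q|=O(\beta^{1/3})$, we have $x'(u)=O(\beta^{1/3})$ and $x''(u)=O(1)$. For any nonzero $d\to0$, we have $x(q+d)-x(q)=o(d)$ and*
$$x(q+d)-x(q)-x'(q)d\le\Big(\frac{\lambda|r''(b)|}{2D}+o(1)\Big)d^2.\tag{17}$$

**Proof.** *Step 1: The scale.* Put
$$z^*=r'(b),\qquad w_n=z_n-z^*=\Delta_n-D,\qquad G=eD+\lambda h(z^*)-g,$$
$$B(w)=\lambda[h(z^*+w)-h(z^*)+bw],\qquad\sigma=\frac{\lambda}{|r''(b)|},\qquad\varepsilon=\Big(\frac{\beta D\sigma}{2e^2}\Big)^{1/3}.$$
The sequence $w_n$ decreases from $w_0=\phi_h-z^*>0$ and stays at least $-D$. On this range $B(w)\asymp w^2$, and $B''(0)=\sigma$. For $n\ge1$, $B'(w_n)=e-\lambda a_n$. Equation (12) becomes
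$$e(w_n-w_{n+1})=G+B(w_n)-\beta n(D+w_n).\tag{18}$$
Equivalently, $ew_{n+1}-(\lambda a_n+\beta n)w_n=\Gamma_n-G$, where
$$\Gamma_n=D\beta n+\lambda[r(b)+z^*(a_n-b)-r(a_n)]\asymp\beta n+(a_n-b)^2.$$
Thus $G=\mathbb E\Gamma$ is positive and bounded, and $v_n^\Gamma=-w_n$ for $n\ge1$.

For $n\le G/(2\beta\Delta_0)$, (18) gives $w_n-w_{n+1}\ge c(G+w_n^2)$. Since $G$ and $w$ are bounded, each such step contributes at least a positive constant to $\int dw/(G+w^2)=O(G^{-1/2})$. So $G/\beta=O(G^{-1/2})$.

Hence $G=O(\varepsilon^2)$ and $\mathbb En=O(1/\varepsilon)$. This proves (a), except for the claim about $Q'$.

*Step 2: States of order $1/\varepsilon$.* Let $W_\beta(t)=\sigma w_{\lfloor t/\varepsilon\rfloor}/(2e\varepsilon)$. Fix $t_1$ and take $L$ large. If $n\le t_1/\varepsilon$ and $|w_n|\ge L\varepsilon$, then (18) gives $w_n-w_{n+1}\ge cw_n^2$.

Count steps as before, now with $\int dw/w^2$. If $w_n\ge L\varepsilon$, then $w_n\le C/n$. If $w_n\le-L\varepsilon$, then at most $C/(L\varepsilon)$ steps remain before $t_1/\varepsilon$. Since $t_1$ is arbitrary, the functions $W_\beta$ are uniformly bounded on compact subsets of $(0,\infty)$.

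We also need a lower bound near zero. The map $w\mapsto w-B(w)/e$ has derivative at least $\underline a/b$ and equals $w-O(w^2)$. So it is at least $w/(1+Cw)$ on $[0,w_0]$. The latter map is increasing and 1-Lipschitz. By induction in (18),
$$w_n\ge\frac{w_0}{1+Cnw_0}-\frac{nG}e$$
as long as the right side is positive. Thus $\liminf W_\beta(t)\ge c/t$ for small $t$.

By (18) and Arzelà–Ascoli, along a subsequence $G\sigma/(2e^2\varepsilon^2)\to\gamma$ and $W_\beta\to W$ locally uniformly, where
$$W'=t-\gamma-W^2.$$
Write $W=\psi'/\psi$ with $\psi>0$ on $(0,\infty)$. Then $\psi''=(t-\gamma)\psi$, and the lower bound gives $\psi(0)=0$. Since $W$ is nonincreasing, $\psi$ has no component along the growing Airy function.

Hence $\psi\propto\operatorname{Ai}(t-\gamma)$, and $-\gamma=-2.338\ldots$ is the largest zero of $\operatorname{Ai}$. The limit is therefore unique, and $W(t)\to-\infty$ as $t\to\infty$.

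By (1), $\pi_n/\pi_{n-1}=1+2\varepsilon W(\varepsilon n)+o(\varepsilon)$, locally uniformly in $\varepsilon n\in(0,\infty)$. Log-concavity controls both ends. So $\hat n=O(1/\varepsilon)$, and $\varepsilon n$ converges in law, with all exponential moments, to the density proportional to $\psi^2$.

*Step 3: Proof of (b).* For $y>0$, $w_{\lfloor y/\beta\rfloor}$ is eventually negative. By Helly's theorem, it has subsequential limits $w(y)\in[-\bar D,0]$. At continuity points of a limit, the left side of (18) tends to zero. So
$$B(w(y))=y(\bar D+w(y)),$$
with $B$ evaluated at the limiting parameters. This equation has a unique root in $(-\bar D,0)$. The root is continuous in $y$ and tends to $0$ as $y\downarrow0$. Convergence therefore holds for all $y>0$, and $A(y)=\alpha(r'(\bar q)+w(y))>\bar q$.

For $u\in(\bar q,1)$, put $w_u=r'(u)-r'(\bar q)$. Then $A(y)-u$ has the sign of $y-B(w_u)/(\bar D+w_u)^+$. Also
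$$B(w_u)=(e/\bar q)[r(u)-r(\bar q)-(u-\bar q)r'(u)].$$
Lemma 1 gives (b).

*Step 4: Proof of (c).* Suppose $|F|\le C\Gamma$. In (14), bound $|F_k-\mathbb EF|$ by $C(\Gamma_k+G)$, and use $v^\Gamma=-w$ and (9). This gives
$$|v^F_{n+1}|\le C(\varepsilon+w_{n+1}^+)\quad(n\le\hat n),\qquad |v^F_{n+1}|\le C(\varepsilon+w_{n+1}^-)\quad(n\ge\hat n).$$
So $v^F$ is bounded.

For $F_n=\beta n$ and $n\le\hat n$, (14) directly gives the better bound $O(\varepsilon)$. Markov's inequality then gives, for each $y>0$,
$$\|v^F\|^2\le C\big(\varepsilon^2+(w^-_{\lfloor y/\beta\rfloor})^2+\beta\tilde{\mathbb E}n/y\big).$$
Let $\beta\to0$ and then $y\downarrow0$. This proves the second claim of (c).

For $F_n=\lambda a_n+\beta n$, we have $v_n^F=1$ for $n\ge1$. By linearity, $v^a$ is bounded. Since $r$ is $C^3$ near $b$ and $z_n$ is bounded,
$$h(z_n)=h(z^*)-br''(b)(a_n-b)+O(\Gamma_n).$$
So $v^h$ is bounded too.

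*Step 5: Proof of (d) for $d=O(\varepsilon)$.* Keep the policy fixed and change the rate to $\lambda(1-\varepsilon s)$. The weight of state $n$ in (1) is multiplied by
$$\prod_{k=1}^n\Big(1-\varepsilon s\,\frac{\lambda a_k}{\lambda a_k+\beta k}\Big)^{-1}.$$
For bounded complex $s$ and small $\beta$, this factor has modulus at most $\exp(2|s|\varepsilon n)$. It tends to $\exp(st)$ when $\varepsilon n\to t$.

By Step 2, the normalizing sum and the first moment of $\varepsilon n$ converge locally uniformly in $s\in\mathbb C$. By Cauchy's estimates, the tilted mean $X_\beta(s)$ of $\varepsilon n$ converges in $C^2$ on real compact sets to the function $X$ of Lemma 6.

The slack and the level at this rate are
$$x=\frac{2e^2\varepsilon^2}{D\sigma}X_\beta(s),\qquad u=\frac{e-x}{\lambda(1-\varepsilon s)}.$$
So $du/ds=b\varepsilon+O(\varepsilon^2)$ and $d^2u/ds^2=O(\varepsilon^2)$. This gives the limit of $Q'$ in (a), together with
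$$x'(u)=O(\varepsilon),\qquad x''(u)=\frac{2\lambda|r''(b)|}{D}X''(s)+o(1).$$
Lemma 6 implies $\int_0^1(1-t)X''(ts)\,dt\le1/4$ for all real $s$. Taylor's formula with integral remainder now gives (d) in this range.

*Step 6: Proof of (d) for $|d|/\varepsilon\to\infty$.* By passing to subsequences, this is the only remaining case. Here $x(q)$ and $x'(q)d$ are both $o(d^2)$. If $d<0$, then $0\le x(q+d)\le x(q)$, and we are done.

Let $d>0$. It suffices to bound $x(q+d)$ by the right side of (17). Use tildes for the same policy at level $q+d$. By (b), $x(q+d)\to0$, so $\tilde\lambda$ is bounded away from zero.

Put $\bar n=\tilde{\mathbb E}n=x(q+d)/\beta$. If $\varepsilon\bar n$ is bounded, then $x(q+d)=o(d^2)$. So assume $\varepsilon\bar n\to\infty$. Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)\bar n\rfloor$. By (8) and monotonicity of $a$,
$$\frac e{\tilde\lambda}\ge\tilde{\mathbb E}[(n-\bar n)(a_n-a_{\lfloor\bar n\rfloor})]\ge\eta\bar n\,\tilde{\mathbb E}(a_k-a_n)^+.$$
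Thus $a_k\le q+d+o(\varepsilon)=b+d+o(d)$. By Step 2, $w_k<0$, so $|w_k|\le(|r''(b)|+o(1))d$.

The left side of (18) is nonnegative. Therefore
$$\beta k\le\frac{G+B(w_k)}{D+w_k}\le\Big(\frac{\lambda|r''(b)|}{2D}+o(1)\Big)d^2.$$
Letting $\eta\downarrow0$ completes the proof. ∎

**Lemma 6.** *Let $-\gamma$ be the largest zero of $\operatorname{Ai}$. Let $Z$ be the moment generating function of the probability density $y(t)\propto\operatorname{Ai}(t-\gamma)^2$ on $(0,\infty)$, and let $X=Z'/Z$. Then for all real $s$,*
$$X(s)\le X(0)+X'(0)s+s^2/4.$$

**Proof.** The density satisfies $y'''=4(t-\gamma)y'+2y$, with $y(0)=y'(0)=0$. Multiply by $\exp(st)$ and integrate by parts. Evaluating the resulting constant at $s=0$ gives
$$\mathcal LZ:=4sZ'+(2-4\gamma s-s^3)Z=2.$$
Differentiating at zero gives $X(0)=2\gamma/3$.

Let $U(s)=1-\frac23\gamma s+\frac8{45}\gamma^2s^2$, which is positive on $\mathbb R$. Direct expansion gives
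$$\mathcal L\Big(Z-\frac1U\Big)=\frac{s^3}{U^2}\left[\frac8{45}(\gamma s)^2+\Big(\frac{128\gamma^3}{2025}-\frac23\Big)\gamma s+1+\frac{32\gamma^3}{135}\right].$$
Since $2<\gamma<3$, the coefficient of $\gamma s$ has absolute value less than $1.1$, and the constant term exceeds $2.8$. The quadratic in brackets thus has negative discriminant and is positive.

With $I(s)=|s|^{1/2}\exp(-\gamma s-s^3/12)$, we have for $s\ne0$
$$\big(I\,(Z-1/U)\big)'=\frac{I}{4s}\,\mathcal L(Z-1/U)>0.$$
The function being differentiated vanishes at zero. So $Z-1/U$ has the sign of $s$. Consequently
$$X(s)=\gamma+\frac{s^2}4+\frac{1/Z-1}{2s}\le\gamma+\frac{s^2}4+\frac{U-1}{2s}=\frac{2\gamma}3+\frac{4\gamma^2}{45}s+\frac{s^2}4.$$
Equality holds at $s=0$, so $X'(0)=4\gamma^2/45$. ∎
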